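# Sharp bounds for the convexification of nonsmooth quasiconvex programs via Greenberg-Pierskalla subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** Solution sets of quasiconvex programs can be described by Greenberg-Pierskalla subdifferential, which records directions of subgradients but not their lengths. We ask at what cost the lengths can be restored. Given a quasiconvex function $f$ from the unit ball of $\mathbb R^n$, $n\ge2$, to $[0,1]$, we seek one convex function whose minimizers on every convex feasible set $F$ lie within distance $r$ of $\{f\le\min_Ff+\varepsilon\}$. Its condition number is the largest ratio between the lengths of its subgradients away from its minimizers.

For small $\varepsilon\ge0$ and $r>0$, we show that the logarithm of the best condition number has worst-case order $\nu\log(1+\nu^{-2/(n+1)}/r)$, where $\nu=\min\{1/\varepsilon,r^{-(n+1)/2}\}$ and the constants depend on $n$. The expression is asymptotically exact when $\varepsilon\to0$ and $r=o(\varepsilon^{2/(n+1)})$. For $r=0$ and functions with a sufficiently large fixed Lipschitz constant, the worst case is $(\frac{n-1}{n+1}+o(1))\varepsilon^{-1}\log(1/\varepsilon)$. These lower bounds persist if ratios of convex to concave functions are admitted. For $r=\varepsilon$, a Baire-typical continuous quasiconvex function attains the worst rate allowed by its oscillation along a sequence of tolerances.

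**Keywords** quasiconvex programming · solution set · subdifferential · convexification · condition number

## 1 Introduction

Mangasarian [13] showed that the subdifferential of a convex objective is constant on the relative interior of the solution set. Following Penot [16], Suzuki and Kuroiwa [20] developed the corresponding theory for upper semicontinuous essentially quasiconvex objectives. They proved that Greenberg-Pierskalla subdifferential [8] has the same invariance, and that it determines the solution set on every convex feasible set. They also noted what is lost in this passage. Their subdifferential is a cone, so their results cannot compare the lengths of two subgradients.

This suggests a converse question. Can lengths be assigned to Greenberg-Pierskalla subgradients so that they become the subgradients of a convex function? That function could replace the quasiconvex objective on all convex feasible sets at once. An exact assignment is impossible in general, and Mangasarian's invariance is one obstruction (Example 1). Exact convexification is the classical problem of de Finetti [5] and Fenchel [7]; see [4, 11] for criteria. On the other hand, Kannai [10] and Mas-Colell [14] proved that convex preferences can be approximated by concavifiable ones. These approximation theorems do not tell how widely the lengths must vary to achieve a given accuracy.

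We answer this question in the worst case, for quasiconvex functions from the unit ball to $[0,1]$ with no smoothness assumption. We allow an error $\varepsilon$ in value and an error $r$ in position. Let $\kappa$ be the smallest achievable ratio between the longest and the shortest subgradient. For fixed $n\ge2$ and tolerances tending to zero, Theorems 6 and 7 give in particular the following rates.

| Objectives | Tolerances | Worst value of $\log\kappa$ |
|---|---|---|
| all quasiconvex | $\varepsilon=0$ | of order $r^{-(n+1)/2}$ |
| all quasiconvex | $r=\varepsilon$ | $\left(\frac{n-1}{n+1}+o(1)\right)\frac1\varepsilon\log\frac1\varepsilon$ |
| $\alpha$-Hölder quasiconvex, $0<\alpha\le1$, with a large fixed constant | $r=0$ | $\left(\frac1\alpha-\frac2{n+1}+o(1)\right)\frac1\varepsilon\log\frac1\varepsilon$ |

The main work lies in the lower bounds. The convex function is only required to produce nearly optimal points on convex sets, so its level sets need not stay close to those of the objective. We construct an objective for which this weak requirement still multiplies the length of the subgradient, at almost every step of size $\varepsilon$, by nearly the largest possible factor.

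Section 2 fixes notation and recalls earlier results. Section 3 expresses the problem through Greenberg-Pierskalla subdifferential and proves the upper bounds. Section 4 constructs the extremal objectives, and Section 5 derives the sharp rates. Section 6 relates them to previous work.

## 2 Preliminaries

Throughout, $n\ge2$ and
$$\gamma=\frac2{n+1}.$$
Let $B$ be the closed Euclidean unit ball of $\mathbb R^n$, and write $x=(x',x_n)\in\mathbb R^{n-1}\times\mathbb R$. We denote by $d(x,A)$, $\operatorname{cl}A$, $\operatorname{ri}A$ and $N_A(x)$ the distance, closure, relative interior and normal cone. The symbols $c_n$ and $C_n$ stand for positive constants which depend only on $n$ and may change from line to line.

For a function $f$, put $L(f,\le,t)=\{x\mid f(x)\le t\}$ and $\operatorname{osc}f=\sup f-\inf f$. The function is *quasiconvex* if all the sets $L(f,\le,t)$ are convex. It is *essentially quasiconvex* if, in addition, each local minimizer is global. Let $\mathcal Q$ be the set of all quasiconvex functions from $B$ to $[0,1]$. The solution set of $f$ on $F$ is
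$$S(f,F)=\{x\in F\mid f(x)\le f(y)\text{ for all }y\in F\},$$
and Greenberg-Pierskalla subdifferential is
$$\partial^{GP}f(x)=\{v\in\mathbb R^n\mid\langle v,y-x\rangle\ge0\text{ implies }f(y)\ge f(x)\},$$
where $y$ ranges over the domain of $f$.

The next two theorems motivate our problem.

**Theorem 1** [13] *If $g:\mathbb R^n\to\mathbb R$ and $F\subset\mathbb R^n$ are convex, then $\partial g$ is constant on $\operatorname{ri}S(g,F)$.*

**Theorem 2** [20] *Let $f:\mathbb R^n\to\mathbb R$ be upper semicontinuous and essentially quasiconvex, and let $F$ be convex. Then $\partial^{GP}f$ is constant on $\operatorname{ri}S(f,F)$, and*
$$S(f,F)=\{x\in F\mid0\in\partial^{GP}f(x)+N_F(x)\}.$$

Our lower bounds also apply to the objectives of fractional programming [19]. A *fractional objective* is a function $g=p/q$ on $B$, where $p:\mathbb R^n\to\mathbb R$ is convex and nonnegative on $B$, and $q:\mathbb R^n\to\mathbb R$ is concave and positive on $B$. For $x\in B$, put
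$$\partial g(x)=q(x)^{-1}\,\partial\big(p-g(x)q\big)(x).$$
This set is nonempty. After a constant is added, every real-valued convex function is a fractional objective with $q=1$ and with its usual subdifferential. The subgradient inequality gives
$$g(y)-g(x)\ge\frac{q(x)}{q(y)}\langle v,y-x\rangle\qquad(x,y\in B,\ v\in\partial g(x)).\tag{1}$$
If $x,y\in\frac13B$, then $2y-x\in B$, and concavity gives $q(y)\ge q(x)/2$. Hence
$$\tfrac12\le q(x)/q(y)\le2\qquad(x,y\in\tfrac13B).\tag{2}$$

The *condition number* of $g$ is
$$\operatorname{cond}(g)=\sup\left\{\frac{|v|}{|w|}\ \middle|\ v\in\partial g(x),\ w\in\partial g(y),\ x,y\in B\setminus S(g,B)\right\},$$
with $\operatorname{cond}(g)=1$ if $g$ is constant on $B$. By (1), the denominators are nonzero. An interior point $x$ of $B$ belongs to $S(g,B)$ exactly when $0\in\partial g(x)$.

Given $f\in\mathcal Q$ and $\varepsilon,r\ge0$, write
$$x\preceq y\quad\Longleftrightarrow\quad d\big(x,L(f,\le,f(y)+\varepsilon)\big)\le r.$$
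We call $g$ an *$(\varepsilon,r)$-substitute* for $f$ if
$$x\preceq y\quad\text{for all }x\in S(g,F)\text{ and }y\in F\tag{3}$$
holds for every convex set $F\subset B$. Thus every minimizer of $g$ on $F$ is close to a point, possibly infeasible, whose value is nearly optimal for $f$. The use of two tolerances is in the spirit of weak optimization [9]. For continuous $f$ and $r=0$, condition (3) says that minimizers of $g$ are $\varepsilon$-minimizers of $f$.

We study
$$\kappa(f,\varepsilon,r)=\inf\{\operatorname{cond}(g)\mid g:\mathbb R^n\to\mathbb R\text{ is a convex }(\varepsilon,r)\text{-substitute for }f\}.$$
This quantity is nonincreasing in both tolerances.

## 3 Convex substitutes and Greenberg-Pierskalla subdifferential

We first describe substitutes by a subdifferential inclusion. Define
$$\partial^{GP}_{\varepsilon,r}f(x)=\{v\in\mathbb R^n\mid y\in B\text{ and }\langle v,y-x\rangle\ge0\text{ imply }x\preceq y\}.$$
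If $f$ is lower semicontinuous, then $\partial^{GP}_{0,0}f=\partial^{GP}f$.

**Theorem 3** *Let $f\in\mathcal Q$ and let $g$ be a fractional objective. The following are equivalent:*

- (i) *$g$ is an $(\varepsilon,r)$-substitute for $f$;*
- (ii) *condition (3) holds for every segment $F\subset B$;*
- (iii) *$\partial g(x)\subset\partial^{GP}_{\varepsilon,r}f(x)$ for every $x\in B$.*

*Proof* Clearly (i) implies (ii). If $v\in\partial g(x)$ and $\langle v,y-x\rangle\ge0$, then $x\in S(g,[x,y])$ by (1). So (ii) implies (iii).

Assume (iii), and let $x\in S(g,F)$ with $F$ convex. Then $x$ minimizes the convex function $p-g(x)q$ on $F$. By the optimality condition for real-valued convex functions [18, Theorem 27.4], some $v\in\partial g(x)$ satisfies $\langle v,y-x\rangle\ge0$ for all $y\in F$. This gives (3). ∎

Some tolerance is necessary, as a classical type of example shows.

*Example 1* Let $n=2$ and $f(x)=\frac12+\frac{x_2}{2(x_1+2)}$. Suppose that $g$ is a convex $(0,0)$-substitute. By Theorem 3, each subgradient of $g$ at an interior point $x$ of $B$ is a positive multiple of $\nabla f(x)$. Hence $g$ is constant on the level segments of $f$. Near the origin, $g(x)=\chi(x_2/(x_1+2))$, where $\chi(t)=g(0,2t)$ and $\chi'_+(0)>0$. The upward directional derivative of $g$ at $(x_1,0)$ is $\chi'_+(0)/(x_1+2)$, which depends on $x_1$. This contradicts Theorem 1 for $F=B\cap\{x_2=0\}$.

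The upper bounds use a standard estimate for caps.

**Lemma 1** *Let $A\subset A'\subset B$ be nonempty compact convex sets and let $\delta=\max_{x\in A'}d(x,A)$. Then*
$$\operatorname{vol}(A'+B)-\operatorname{vol}(A+B)\ge c_n\delta^{1/\gamma}.$$

*Proof* Assume $\delta>0$, and take $x\in A'$ with $d(x,A)=\delta$. Let $e$ be the unit vector pointing to $x$ from its projection on $A$. Then $\langle e,z-x\rangle\le1-\delta$ for $z\in A+B$. So $(A'+B)\setminus(A+B)$ contains a cap of $x+B$ of height $\delta/2\le1$. This cap contains a cone of the same height and of base radius $\sqrt{\delta/2}$. ∎

**Theorem 4** *Let $f\in\mathcal Q$ and $0<r\le1$.*

- (i) *If $\varepsilon>0$ and $N$ is a positive integer with $N\varepsilon\ge\operatorname{osc}f$, then*
$$\log\kappa(f,\varepsilon,r)\le N\log(1+C_nN^{-\gamma}/r).$$
- (ii) *$\log\kappa(f,0,r)\le C_nr^{-1/\gamma}$.*

*Each bound is achieved by a convex $g$ such that $g(x)\le g(y)$ implies $x\preceq y$ for all $x,y\in B$.*

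*Proof* Suppose that $A_0\subset\dots\subset A_N\subset B$ are nonempty compact convex sets, and that for every $y\in B$ there is $j$ with
$$y\in A_j\subset\operatorname{cl}L(f,\le,f(y)+\varepsilon)+\tfrac r2B.\tag{4}$$
Put $\delta_j=\max_{x\in A_{j+1}}d(x,A_j)$, and define
$$\lambda_0=1,\qquad\lambda_{j+1}=\lambda_j(1+2\delta_j/r),\qquad g(x)=\max_{0\le j\le N}\lambda_j\,d(x,A_j).$$
For $y\in A_j$ and $i<j$,
$$\lambda_i\,d(y,A_i)\le\sum_{l=i}^{j-1}\lambda_l\delta_l=\frac r2(\lambda_j-\lambda_i).$$
Thus $g(y)\le r\lambda_j/2$. If $j$ is as in (4) and $g(x)\le g(y)$, then $d(x,A_j)\le r/2$, and so $x\preceq y$.

The function $g$ is convex and $\lambda_N$-Lipschitz. It vanishes on $A_0$ and dominates $d(\cdot,A_0)$, so its subgradients outside $A_0$ have length at least one. By Lemma 1, $\sum_j\delta_j^{1/\gamma}\le C_n$. Hölder's inequality shows that the mean of the $\delta_j$ is at most $C_nN^{-\gamma}$. By concavity of the logarithm,
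$$\log\operatorname{cond}(g)\le\log\lambda_N\le N\log(1+C_nN^{-\gamma}/r).\tag{5}$$

For (i), take $A_j=\operatorname{cl}L(f,\le,\inf f+(j+1)\varepsilon)$. Then (4) holds with $j=\lfloor(f(y)-\inf f)/\varepsilon\rfloor$.

For (ii), consider the sets $K(y)=\operatorname{cl}L(f,\le,f(y))$, which are totally ordered by inclusion. Partition $[0,\operatorname{vol}(2B)]$ into at most $C_nr^{-1/\gamma}$ intervals of length at most $c_n(r/2)^{1/\gamma}$, with $c_n$ from Lemma 1. Group the sets $K(y)$ according to the interval containing $\operatorname{vol}(K(y)+B)$. Let the $A_j$ be the closures of the unions of the nonempty groups, in increasing order, repeating the set if there is only one. Lemma 1 gives (4) with $\varepsilon=0$. The right-hand side of (5) is at most $C_nN^{1-\gamma}/r\le C_nr^{-1/\gamma}$. ∎

## 4 Objectives which force growth of subgradients

The level surfaces in the following construction are polyhedral paraboloids. Their vertices are raised one at a time along a path in a grid. Each vertex moves very slowly for a few steps and then jumps. A jump forces a substitute to increase substantially, and the preceding slow steps confine this increase to a thin layer at the next vertex.

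**Theorem 5** *For each integer $k\ge1$ there is $N_0=N_0(n,k)$ with the following property. Let $N\ge N_0$ be an integer, $0\le\varepsilon<1/N$ and $r>0$. Put*
$$\theta=(700n^2N^\gamma r)^{1/(k+1)},\qquad\Gamma=\frac1{160k\theta^k},$$
*and assume that $\theta\le10^{-3}$. Then there are a continuous quasiconvex function $\varphi:\mathbb R^n\to\mathbb R$ and points $z^-,z^+\in\frac13B$ on the $x_n$-axis such that the following hold.*

- (i) *The restriction $f$ of $\max\{\varphi,0\}$ to $B$ belongs to $\mathcal Q$ and is essentially quasiconvex. Moreover, $\varphi(x)\le x_n+|x'|^2+1$ whenever the right-hand side is negative.*
- (ii) *If $0<\alpha\le1$ and $r\ge(16k/N)^{1/\alpha}$, then $|f(x)-f(y)|\le500n^2|x-y|^\alpha$ on $B$.*
- (iii) *Let $g$ be a fractional objective such that, for all $x,y\in\frac13B$, $v\in\partial g(x)$ and $0\le t<1-\varepsilon$,*
$$\varphi(y)\le t,\quad d\big(x,L(\varphi,\le,t+\varepsilon)\big)>r\quad\Longrightarrow\quad\langle v,y-x\rangle<0.\tag{6}$$
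*Then all $v^\pm\in\partial g(z^\pm)$ satisfy*
$$0<|v^-|\le2v_n^-,\qquad v_n^+\ge\Gamma^{kN/(k+1)}v_n^-.$$

*Proof* **Step 1: heights of the vertices.** Put
$$\zeta=\theta^k,\quad R=\lceil N^{1/(n+1)}\rceil,\quad m=R^{n-1},\quad\sigma=\frac1{m+k},\quad\omega=\frac1{5nR}.$$
Let $M$ be the largest even integer such that $J:=M(m+k)\le N$. As $N\to\infty$, we have $m\to\infty$, $m/N\to0$ and $R^{n+1}/N\to1$. We can therefore choose $N_0$ so that
$$m\ge k+2,\qquad R^2/2\le M\le R^2,\qquad J\ge M(m-2)\ge\frac{kN}{k+1}.\tag{7}$$
Using $R^2\le4N^\gamma$, we also have
$$k\zeta\le10^{-3},\qquad(k+1)\sigma\le\tfrac12,\qquad\omega^2\theta\zeta\ge7r,\qquad\Gamma\ge4.\tag{8}$$

Traverse the grid $\{0,\dots,R-1\}^{n-1}$ by a path of unit steps which starts at $0$ and visits every point once. Such a path is obtained by running through successive rows in alternating directions. We perform $M$ *sweeps*, numbered $s=0,\dots,M-1$. Even sweeps follow the path and odd sweeps follow it backwards. The last sweep ends at $0$. Within a given sweep, denote the grid points in their order of appearance by $\xi^1,\dots,\xi^m$.

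For integers $l$, define
$$\psi(l)=\begin{cases}\max\{k+1+l,0\}(\zeta-\sigma),&l\le0,\\ 1/2,&l\ge1.\end{cases}$$
Sweep $s$ has local times $i=1-k,\dots,m$, corresponding to the global times $j=s(m+k)+i+k-1$. For $0\le j<J$, define $H_j:\mathbb Z^{n-1}\to\mathbb R$ by
$$H_j(\xi^l)=j\sigma+s/2+\psi(i-l),$$
and by $H_j=j\sigma+s/2$ outside the grid.

The values of $\psi$ lie in $[-(k+1)\sigma,1/2]$. Hence $\operatorname{osc}H_j\le1$ and $-1/2\le H_j\le3R^2/2$. Moreover,
$$H_{j+1}-H_j\ge\min\{\zeta,\sigma\},\qquad H_{j+l}-H_j\ge(l-k-1)\sigma\quad(l\ge0).\tag{9}$$
Indeed, within a sweep each increment is either $\zeta$ or at least $\sigma$, and the $\psi$-term decreases by at most $(k+1)\sigma$ in total. Between sweeps, the increase of $s/2$ compensates for the old $\psi$-term, and the new $\psi$-term starts at $0$ or $\zeta-\sigma$.

**Step 2: concave interpolation.** Let $u_j$ be the least concave function on $\mathbb R^{n-1}$ with $u_j(\xi)\ge-|\xi|^2+H_j(\xi)$ for all $\xi\in\mathbb Z^{n-1}$. Then
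$$-|\xi|^2-n\le u_j(\xi)\le-|\xi|^2+3R^2/2\qquad(\xi\in\mathbb R^{n-1}).\tag{10}$$
The upper bound is a concave majorant of the data. The lower bound follows by writing $\xi$ as a convex combination of the vertices of a unit lattice cube.

We claim that $u_j$ interpolates the data and is affine on every unit lattice edge $[a,b]$. Put $t=\langle\xi-a,b-a\rangle$, and consider the affine function
$$\ell(\xi)=-|\xi|^2+\langle\xi-a,\xi-b\rangle+(1-t)H_j(a)+tH_j(b).$$
It agrees with the data at $a$ and $b$. At any other lattice point, $t$ is an integer and
$$\langle\xi-a,\xi-b\rangle\ge\max\{t,1-t\}\ge H_j(\xi)-(1-t)H_j(a)-tH_j(b).$$
For the first inequality, note that its left-hand side is $t(t-1)$ plus the squared distance from $\xi$ to the line through $a$ and $b$. The second follows from $\operatorname{osc}H_j\le1$. Thus $u_j\le\ell$, and concavity gives equality on $[a,b]$.

**Step 3: the function $\varphi$.** Put $U_j(x')=\omega^2u_j(x'/\omega)$ for $j<J$, and $U_J=U_{J-1}+3$. By (10), $\big|U_j(x')+|x'|^2\big|\le1/50$ for $j<J$. If $\pi\ne0$ is a supergradient of $U_j$ at a point with $|x'|\le1$, then
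$$|\pi|\le U_j(x')-U_j(x'-\pi/|\pi|)\le4.$$
So every $U_j$ is $4$-Lipschitz on the unit ball.

Let $\delta=\min\{r,\omega^2\sigma/2\}$. The inequalities (9) pass to the $u_j$, and so $U_{j+1}\ge U_j+2\delta$ by (8). Choose $\varepsilon'\in(\varepsilon,1/J)$. Define $U(t,\cdot)$ for $t\in[0,1]$ by linear interpolation in $t$ between
$$U(j/J,\cdot)=U_j\quad(0\le j\le J),\qquad U(j/J+\varepsilon',\cdot)=U_j+\delta\quad(0\le j<J).$$
Extend it to $t\in\mathbb R$ with slope one in $t$. Then $U$ is continuous, concave in $x'$ and strictly increasing in $t$. Define $\varphi$ by $x_n=U(\varphi(x),x')$. This function is continuous, and it is quasiconvex because
$$L(\varphi,\le,t)=\{x\mid x_n\le U(t,x')\}.$$
The Lipschitz bound gives
$$x_n-U(t,x')\le5|x-y|\qquad\text{if }|x'|,|y'|\le1\text{ and }\varphi(y)\le t.\tag{11}$$

We have $\varphi\le1$ on $B$, and $f$ vanishes at $(0,-1)$. If $f(x)=t>0$, concavity shows that every point $y\ne x$ of the segment from $x$ to $(0,-1)$ satisfies $y_n<U(t,y')$. So $x$ is not a local minimizer. Finally, $U(t,x')\ge-|x'|^2-1+t$ for $t<0$. This proves (i).

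For (ii), put $c=1/(100n^2)$. By (7), $J\omega^2\sigma=M\omega^2\ge2c$. Let $0\le t<t+\Delta\le1$. We show that
$$U(t+\Delta,\cdot)-U(t,\cdot)\ge c\Delta^{1/\alpha}.\tag{12}$$
Each linear piece has slope at least $J\delta\ge\min\{Jr,c\}$. Since $J\ge N/2$, the assumption of (ii) gives $(8k/J)^{1/\alpha}\le r$. If $\Delta\le8k/J$, it follows that $\Delta^{1/\alpha-1}\le Jr$, which proves (12). If $\Delta>8k/J$, the interval contains at least $J\Delta-2$ complete steps. By (9), the increase is then at least $\omega^2\sigma(J\Delta-k-3)\ge c\Delta$, and (12) holds again.

Inequalities (11) and (12) give $c|f(x)-f(y)|^{1/\alpha}\le5|x-y|$. This proves (ii).

**Step 4: descent directions.** Let $g$ satisfy (6). Put
$$T(x)=(\omega x',\omega^2x_n),\quad W=T^{-1}(\tfrac13B),\quad G=g\circ T,\quad\partial G(x)=T\partial g(Tx).$$
Inequalities (1) and (2) hold for $G$ on $W$, with $q\circ T$ in place of $q$. Every point used below is a convex combination of points $(\xi,-|\xi|^2+h)$ with $\xi\in\{-1,\dots,R\}^{n-1}$ and $|h|\le2R^2$. All such points lie in $W$.

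For $x,y\in W$, $v\in\partial G(x)$ and $0\le j<J$, we have
$$x_n\ge u_j(x')+\theta\zeta,\quad y_n\le u_j(y')\quad\Longrightarrow\quad\langle v,y-x\rangle<0.\tag{13}$$
To see this, note from (8) that $Tx$ lies at least $6r$ above the graph of $U(j/J+\varepsilon,\cdot)$. By (11), its distance from $L(\varphi,\le,j/J+\varepsilon)$ is at least $\min\{6r/5,2/3\}>r$. So (6) applies with $t=j/J$.

Combining (13) with (1), we obtain
$$G(z)\ge G(x)\quad\text{if }x,y\text{ satisfy the hypothesis of (13), }z\in W\text{ and }x\in[z,y].\tag{14}$$

**Step 5: the effect of one jump.** Fix a sweep, and index the functions $u_i$ by local time. For $1\le i\le m$, put
$$z^i=(\xi^i,u_i(\xi^i)+\zeta),$$
and choose any $v^i=(\pi^i,V_i)\in\partial G(z^i)$.

Let $e$ be a coordinate vector of $\mathbb R^{n-1}$ or its negative. Since the heights have oscillation at most one, the point
$$\big(\xi^i+e,\ u_i(\xi^i)-2\langle\xi^i,e\rangle-2\big)$$
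lies on or below the graph of $u_i$. By (13), $\langle\pi^i-2V_i\xi^i,e\rangle<(2+\zeta)V_i$. Using both signs of $e$, we get
$$V_i>0,\qquad|\langle\pi^i-2V_i\xi^i,e\rangle|\le3V_i.\tag{15}$$

Now let $i<m$, and put
$$e=\xi^{i+1}-\xi^i,\qquad b=\big(e,\ u_i(\xi^{i+1})-u_i(\xi^i)\big).$$
The last coordinate of $b$ is within $2$ of both $-2\langle\xi^i,e\rangle$ and $-2\langle\xi^{i+1},e\rangle$. Therefore (15) gives
$$\langle v^i,b\rangle\ge-5V_i,\qquad\langle v^{i+1},b\rangle\le5V_{i+1}.\tag{16}$$

Parametrize the vertical plane through this edge by
$$P(t,h)=(\xi^i,u_i(\xi^i)+h)+tb.$$
By Steps 1 and 2, the following hold over the edge.

- For $0\le l\le k$, the graph of $u_{i-l}$ is the segment from $P(0,-l\zeta)$ to $P(1,-l\zeta)$.
- The graph of $u_{i+1}$ is the segment from $P(0,\bar h)$ to $P(1,\zeta)$, where $\bar h=\sigma+\frac12-(k+1)(\zeta-\sigma)\ge0.49$.
- We have $z^i=P(0,\zeta)$ and $z^{i+1}=P(1,2\zeta)$.

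We estimate $G(z^{i+1})-G(z^i)$ from both sides. The point $w=\frac{19}{20}P(0,\bar h)+\frac1{20}z^{i+1}$ lies $\zeta/20\ge\theta\zeta$ above the graph of $u_{i+1}$. So $G(z^{i+1})\ge G(w)$ by (14). By (16),
$$\langle v^i,w-z^i\rangle\ge\left(-\tfrac14+\tfrac{19}{20}\bar h-\zeta\right)V_i\ge V_i/5.$$
It follows from (1) and (2) that
$$G(z^{i+1})-G(z^i)\ge V_i/10.\tag{17}$$

For the other estimate, define
$$x^0=z^i,\qquad x^l=\theta x^{l-1}+(1-\theta)P(1,-l\zeta)\quad(1\le l\le k).$$
By induction, $x^l=P(1-\theta^l,h_l)$ with $h_l\ge-l\zeta+\theta\zeta$. Applying (14) with $u_{i-l}$ gives $G(x^{l-1})\ge G(x^l)$. Hence $G(z^i)\ge G(x^k)$. Since $\theta^k=\zeta$, inequality (16) yields
$$\langle v^{i+1},z^{i+1}-x^k\rangle=\zeta\langle v^{i+1},b\rangle+(2\zeta-h_k)V_{i+1}\le8k\zeta V_{i+1}.$$
Using (1) and (2) again, we obtain
$$G(z^{i+1})-G(z^i)\le G(z^{i+1})-G(x^k)\le16k\zeta V_{i+1}.\tag{18}$$
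Together, (17) and (18) show that $V_{i+1}\ge\Gamma V_i$.

**Step 6: iteration.** The point $z^1$ of a sweep lies vertically above the point $z^m$ of the preceding sweep. Applying (1) and (2) at both points shows that the last coordinate of the subgradient decreases by a factor of at most $4$ between them. Over all sweeps it is therefore multiplied by at least
$$\Gamma^{M(m-1)}4^{-M}\ge\Gamma^{M(m-2)}\ge\Gamma^{kN/(k+1)}.$$

Let $z^-$ and $z^+$ be the images under $T$ of the first point of the first sweep and the last point of the last sweep. Both lie on the $x_n$-axis. At $z^-$, inequality (15) gives $v_n^->0$ and $|(v^-)'|\le3\sqrt n\,\omega v_n^-\le v_n^-$. Since all subgradients were chosen arbitrarily, (iii) follows. ∎

**Corollary 1** *Let $f$ be as in Theorem 5. Every fractional $(\varepsilon,r)$-substitute $g$ for $f$ satisfies*
$$\log\operatorname{cond}(g)\ge\frac{kN}{k+1}\log\Gamma-\log2.\tag{19}$$
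*For fixed $k$, as $N^{-\gamma}/r\to\infty$, the right-hand side equals*
$$\left(\Big(\frac k{k+1}\Big)^2+o(1)\right)N\log\frac{N^{-\gamma}}r.\tag{20}$$

*Proof* If $y\in B$, $t\ge0$ and $\varphi(y)\le t$, then $L(f,\le,f(y)+\varepsilon)\subset L(\varphi,\le,t+\varepsilon)$. Thus Theorem 3 gives (6). By Theorem 5 (iii), zero is not a subgradient at the interior points $z^\pm$, so they lie outside $S(g,B)$. The same statement gives (19). Formula (20) follows from the definitions of $\theta$ and $\Gamma$. ∎

## 5 The optimal condition number

We now match the upper and lower bounds. Put
$$K(\varepsilon,r)=\sup_{f\in\mathcal Q}\kappa(f,\varepsilon,r),\qquad\nu=\min\{1/\varepsilon,r^{-1/\gamma}\},\qquad\Phi(\varepsilon,r)=\nu\log\left(1+\frac{\nu^{-\gamma}}r\right),$$
with the convention $1/0=\infty$.

**Theorem 6** *The following statements hold.*

- (i) *There is $\eta_n>0$ such that, for $0\le\varepsilon\le\eta_n$ and $0<r\le\eta_n$,*
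$$c_n\Phi(\varepsilon,r)\le\log K(\varepsilon,r)\le C_n\Phi(\varepsilon,r).$$
- (ii) *If $\varepsilon\to0$ and $\varepsilon^\gamma/r\to\infty$, then*
$$\log K(\varepsilon,r)=(1+o(1))\frac1\varepsilon\log\frac{\varepsilon^{2/(n+1)}}r.$$

*Both statements remain true if the supremum is restricted to continuous essentially quasiconvex functions, and also if fractional substitutes are admitted.*

*Proof* Put $Q=\nu^{-\gamma}/r\ge1$. If $\nu=1/\varepsilon$, Theorem 4 (i) gives $\log K\le\lceil\nu\rceil\log(1+C_nQ)$. Otherwise $Q=1$, and Theorem 4 (ii) gives $\log K\le C_n\nu$. This proves both upper bounds.

For the lower bound in (i), take $k=1$ and $N=\lfloor a\nu\rfloor$, where $a\in(0,1)$ is defined by $700n^2a^\gamma=10^{-6}$. Then $N\varepsilon<1$ and $\theta^2\le10^{-6}/Q$. Also $N\ge N_0$ if $\eta_n$ is small. Hence Theorem 5 applies, with $\Gamma\ge6\sqrt Q\ge\sqrt{1+Q}$. By (19), every fractional substitute for the resulting function satisfies
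$$\log\operatorname{cond}(g)\ge\frac N4\log(1+Q)-\log2\ge c_n\Phi(\varepsilon,r),$$
provided that $\eta_n$ is small enough.

For (ii), fix $k$ and take $N=\lceil1/\varepsilon\rceil-1$. Then $\theta\to0$, so Corollary 1 eventually applies. Use (20), and then let $k\to\infty$. ∎

For Hölder objectives, no error in position is needed. Let $\mathcal Q_{\alpha,\Lambda}$ consist of the functions $f\in\mathcal Q$ with $|f(x)-f(y)|\le\Lambda|x-y|^\alpha$ on $B$.

**Theorem 7** *Let $0<\alpha\le1$ and $\Lambda\ge500n^2$ be fixed. Then, as $\varepsilon\to0$,*
$$\sup_{f\in\mathcal Q_{\alpha,\Lambda}}\log\kappa(f,\varepsilon,0)=\left(\frac1\alpha-\frac2{n+1}+o(1)\right)\frac1\varepsilon\log\frac1\varepsilon.$$
*The formula remains true for essentially quasiconvex functions, and also if fractional substitutes are admitted.*

*Proof* Let $0<\eta<1$ and $f\in\mathcal Q_{\alpha,\Lambda}$. Apply Theorem 4 (i) with the tolerances $(1-\eta)\varepsilon$ and $(\eta\varepsilon/\Lambda)^{1/\alpha}$, and with $N=\lceil1/((1-\eta)\varepsilon)\rceil$. By the Hölder condition, the resulting convex function satisfies
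$$g(x)\le g(y)\quad\Longrightarrow\quad f(x)\le f(y)+\varepsilon\qquad(x,y\in B).\tag{21}$$
So it is an $(\varepsilon,0)$-substitute, and, uniformly in $f$,
$$\log\operatorname{cond}(g)\le\frac{1/\alpha-\gamma+o(1)}{1-\eta}\cdot\frac1\varepsilon\log\frac1\varepsilon.$$
Letting $\eta\to0$ gives the upper bound.

For the lower bound, fix $k$ and take $N=\lceil1/\varepsilon\rceil-1$ and $r=(16k/N)^{1/\alpha}$. Since $\gamma<1\le1/\alpha$, we have $\theta\to0$. Theorem 5 provides an essentially quasiconvex $f\in\mathcal Q_{\alpha,\Lambda}$. Every $(\varepsilon,0)$-substitute for $f$ is an $(\varepsilon,r)$-substitute. Use (20), and then let $k\to\infty$. ∎

The extremal functions above depend on the tolerances. The next theorem shows that a single function can attain the worst rate, and that this is the typical behavior. Let $\mathcal C$ be the set of continuous members of $\mathcal Q$. It is a complete metric space under the uniform distance.

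**Theorem 8** *Let $\beta>2/(n+1)$. Every $f\in\mathcal Q$ satisfies*
$$\limsup_{\varepsilon\to0}\frac{\varepsilon\log\kappa(f,\varepsilon,\varepsilon^\beta)}{\log(1/\varepsilon)}\le\left(\beta-\frac2{n+1}\right)\operatorname{osc}f,\tag{22}$$
*and equality holds on a residual subset of $\mathcal C$. On a residual subset of $\mathcal C$ we also have*
$$\limsup_{r\to0}\frac{\log\log\kappa(f,0,r)}{\log(1/r)}=\frac{n+1}2.\tag{23}$$

*Proof* Inequality (22) follows from Theorem 4 (i). For $0<\eta<1$, let $E_\eta$ consist of those $f\in\mathcal C$ for which the quotient in (22) is at least $(\beta-\gamma)(\operatorname{osc}f-\eta)$ at some $\varepsilon\in(0,\eta)$. For the equality assertion, it suffices to show that each $E_\eta$ has dense interior. The constant functions form a nowhere dense set, so we approximate a nonconstant $f_0\in\mathcal C$.

Take a large integer $I$, and put
$$\tau=\frac{\operatorname{osc}f_0}{I+2},\qquad s_i=\min f_0+(i+1)\tau\quad(0\le i\le I).$$
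Choose interior points $a,b$ of $B$ with $f_0(a)<s_0$ and $f_0(b)>s_I$. For $1\le i\le I$, let $o_i$ be the first point on the segment from $a$ to $b$ at which $f_0=s_i-\tau/2$. These points occur in the order of their indices.

The compact convex set $D_i=L(f_0,\le,s_{i-1})$ contains $a$ but not $o_i$. Choose a linear functional $\ell_i$ with $\max_{D_i}\ell_i<\ell_i(o_i)$. Then $\ell_i(b-a)>0$. Take a linear isomorphism $Y_i:\mathbb R^{n-1}\to\ker\ell_i$, and define the affine bijection
$$A_i(x)=o_i+\rho Y_ix'+\rho'x_n(b-a).$$
By choosing first $\rho>0$ and then $\rho'>0$ sufficiently small, we arrange that
$$A_i(B)\subset\{x\in\operatorname{int}B\mid s_{i-1}<f_0(x)<s_i\},\qquad x_n+|x'|^2+1\le-1/\tau\ \text{ on }A_i^{-1}(D_i).$$
Let $C$ be a common Lipschitz constant of the maps $A_i^{-1}$.

Fix $k$. For small $\varepsilon$, let $\varphi$ be given by Theorem 5 with the parameters
$$\hat\varepsilon=(1+\tau)\varepsilon/\tau,\qquad\hat r=C\varepsilon^\beta,\qquad N=\lceil1/\hat\varepsilon\rceil-1.$$
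The theorem applies because $\beta>\gamma$. On $B$, define
$$f_i=\min\{s_i,\ s_{i-1}+\tau\,\varphi\circ A_i^{-1}\},\qquad f=\max\{0,\ f_0-\tau,\ f_1,\dots,f_I\}.$$
Each $f_i$ is continuous and quasiconvex, and $f_i\le0$ on $D_i$ by Theorem 5 (i). Hence $f\in\mathcal C$ and $\|f-f_0\|_\infty\le\tau$. Since $A_i(B)\subset D_l$ for $l>i$, we also have $f\le\max\{s_{i-1},f_i\}$ on $A_i(B)$. Consequently, if $y\in B$, $0\le t<1-\hat\varepsilon$ and $\varphi(y)\le t$, then
$$L\big(f,\le,f(A_iy)+\tau\hat\varepsilon\big)\subset L\big(f_i,\le,s_{i-1}+\tau(t+\hat\varepsilon)\big)\subset A_i\big(L(\varphi,\le,t+\hat\varepsilon)\big).\tag{24}$$

Now let $\tilde f\in\mathcal C$ satisfy $\|\tilde f-f\|_\infty<\tau\varepsilon/2$. Every convex $(\varepsilon,\varepsilon^\beta)$-substitute $g$ for $\tilde f$ is a $(\tau\hat\varepsilon,\varepsilon^\beta)$-substitute for $f$. By Theorem 3 and (24), each $g\circ A_i$ satisfies (6) with the tolerances $\hat\varepsilon,\hat r$.

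For subgradients $v$ of $g$, the quantity $\langle v,b-a\rangle$ is therefore positive at $A_iz^-$ and grows by a factor of at least $\Gamma^{kN/(k+1)}$ from there to $A_iz^+$. It does not decrease from $A_iz^+$ to $A_{i+1}z^-$, because these points occur in this order on the line from $a$ to $b$. At $A_1z^-$, it is at least $|v|$ times a positive constant independent of $\varepsilon$. All these points are interior to $B$ and lie outside $S(g,B)$. Multiplying the $I$ factors gives, uniformly in $\tilde f$ and $g$,
$$\log\operatorname{cond}(g)\ge\left(\Big(\frac k{k+1}\Big)^2\frac{I\tau}{1+\tau}(\beta-\gamma)+o(1)\right)\frac1\varepsilon\log\frac1\varepsilon.$$
Here $I\tau=\operatorname{osc}f_0-2\tau$ and $\operatorname{osc}\tilde f\le\operatorname{osc}f_0+3\tau$. If $I$ and $k$ are large and then $\varepsilon$ is small, all these functions $\tilde f$ belong to $E_\eta$. Thus $E_\eta$ has dense interior.

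Finally, intersect the residual sets obtained for a sequence $\beta\downarrow\gamma$, and remove the constants. For $f$ in the resulting set, the inequality $\kappa(f,0,r)\ge\kappa(f,r^{1/\beta},r)$ shows that the limit superior in (23) is at least $1/\beta$ for each $\beta$ in the sequence. Theorem 4 (ii) gives the matching upper bound $1/\gamma$. ∎

## 6 Comparisons

We begin with the approximation theorems of Kannai [10] and Mas-Colell [14]. For functions, the corresponding problem is uniform approximation by monotone transforms of convex functions. Theorem 7 determines its cost.

**Corollary 2** *Let $\kappa^*(f,\varepsilon)$ be the infimum of $\operatorname{cond}(g)$ over the convex functions $g:\mathbb R^n\to\mathbb R$ such that $|f-\chi\circ g|\le\varepsilon/2$ on $B$ for some nondecreasing $\chi:g(B)\to\mathbb R$. For fixed $0<\alpha\le1$ and $\Lambda\ge500n^2$,*
$$\sup_{f\in\mathcal Q_{\alpha,\Lambda}}\log\kappa^*(f,\varepsilon)=\left(\frac1\alpha-\frac2{n+1}+o(1)\right)\frac1\varepsilon\log\frac1\varepsilon\qquad(\varepsilon\to0).$$

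*Proof* The existence of $\chi$ implies (21). Conversely, under (21) we may take
$$\chi(s)=\sup\{f(x)\mid x\in B,\ g(x)\le s\}-\varepsilon/2.$$
Thus $\kappa^*(f,\varepsilon)\ge\kappa(f,\varepsilon,0)$, and the functions constructed in the proof of Theorem 7 are admissible for $\kappa^*$. ∎

Park and Kim [15] recently studied networks of the form $\chi\circ g$ for convex transformable targets. For general Lipschitz quasiconvex targets they used maxima of many branches. Corollary 2 shows that one convex function suffices for approximation in the general case too, and determines how badly conditioned it may have to be.

The use of rapidly increasing multipliers in Theorem 4 is an old idea. It appears in Afriat's construction [1], in concave utility on finite sets [12, 17], and in the interpolation of nested convex sets [3, 5, 7]. Cap estimates such as Lemma 1 are familiar from the metric entropy of convex bodies [6]. Nested convex sets that change one vertex at a time were used by Bolte, Daniilidis, Ley and Mazet [2] in their counterexample to the Kurdyka-Łojasiewicz inequality, and lifting a lattice to a paraboloid is a standard device. The new ingredient is the pair of estimates (17) and (18). They transfer growth from one vertex to the next using only the inclusion in Theorem 3, and they show that the classical multipliers are asymptotically optimal.

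Suzuki and Kuroiwa [20, Section 5] could not recover all of Mangasarian's characterizations because two scaling factors remained undetermined. Theorem 6 measures a global form of this loss. Even when the subdifferential inclusion is relaxed by a distance $r$, the lengths that must be supplied can differ by a factor $\exp(c_nr^{-(n+1)/2})$. Admitting fractional objectives does not change this order, although it removes the obstruction in Example 1.

The lower bounds also limit the size of encodings. Suppose that a substitute for the function in Theorem 5 is a finite maximum of affine functions with integer gradients. We may take $v^\pm$ among these gradients, and then $v_n^-\ge1$. So some coefficient is at least $\Gamma^{kN/(k+1)}$. For the extremal functions in Theorem 6 (i), a single coefficient needs at least $c_n\Phi(\varepsilon,r)$ binary digits.

All our bounds concern one objective, in the original variables, which serves all convex feasible sets. They do not limit adaptive methods such as bisection on the level. We have not determined a leading constant when $\varepsilon^\gamma/r$ stays bounded.

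## 7 Conclusion

A convex function can replace a quasiconvex objective, up to given tolerances, exactly when its subdifferential lies in an enlargement of Greenberg-Pierskalla subdifferential. For quasiconvex functions from the unit ball to $[0,1]$ in fixed dimension $n\ge2$, we found the worst-case order of the logarithm of the necessary condition number for all small $\varepsilon\ge0$ and $r>0$. We obtained the leading constant when $r=o(\varepsilon^{2/(n+1)})$, and for Hölder classes with a large fixed constant when $r=0$. The lower bounds already hold for essentially quasiconvex objectives, segments as feasible sets and fractional substitutes. Typical continuous objectives attain the rates in Theorem 8 along sequences of tolerances.

## References

1. Afriat, S. N.: The construction of utility functions from expenditure data. Internat. Econom. Rev. 8, 67–77 (1967)
2. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Amer. Math. Soc. 362, 3319–3363 (2010)
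3. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. 195, 553–603 (2022)
4. Connell, C., Rasmusen, E. B.: Concavifying the quasiconcave. J. Convex Anal. 24, 1239–1262 (2017)
5. de Finetti, B.: Sulle stratificazioni convesse. Ann. Mat. Pura Appl. 30, 173–183 (1949)
6. Dudley, R. M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 227–236 (1974)
7. Fenchel, W.: Convex Cones, Sets, and Functions. Lecture notes, Princeton University (1953)
8. Greenberg, H. J., Pierskalla, W. P.: Quasi-conjugate functions and surrogate duality. Cah. Cent. Étud. Rech. Opér. 15, 437–448 (1973)
9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
10. Kannai, Y.: Approximation of convex preferences. J. Math. Econom. 1, 101–106 (1974)
11. Kannai, Y.: Concavifiability and constructions of concave utility functions. J. Math. Econom. 4, 1–56 (1977)
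12. Kannai, Y.: Remarks concerning concave utility functions on finite sets. Econom. Theory 26, 333–344 (2005)
13. Mangasarian, O. L.: A simple characterization of solution sets of convex programs. Oper. Res. Lett. 7, 21–26 (1988)
14. Mas-Colell, A.: Continuous and smooth consumers: approximation theorems. J. Econom. Theory 8, 305–336 (1974)
15. Park, Y., Kim, Y.: Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325 (2026)
16. Penot, J. P.: Characterization of solution sets of quasiconvex programs. J. Optim. Theory Appl. 117, 627–636 (2003)
17. Richter, M. K., Wong, K.-C.: Concave utility on finite sets. J. Econom. Theory 115, 341–357 (2004)
18. Rockafellar, R. T.: Convex Analysis. Princeton University Press, Princeton (1970)
19. Schaible, S.: Parameter-free convex equivalent and dual programs of fractional programming problems. Z. Oper. Res. 18, 187–196 (1974)
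20. Suzuki, S., Kuroiwa, D.: Characterizations of the solution set for quasiconvex programming in terms of Greenberg-Pierskalla subdifferential. J. Global Optim. 62, 431–441 (2015)
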